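# The Edge of the Initialization Decides When Gradient Flow Builds an Attention Sink

Claude

*Autonomous unpublished manuscript*

## Abstract

Varre, Rofin and Flammarion proved that gradient flow on the value–softmax model $V\sigma(a)$ makes attention one-hot as the logistic margin tends to infinity. We ask how large the output must be before a sink appears among $p$ tokens. The answer is of order $\sqrt{\log p}$, and on this scale we determine the limiting sink weight, sink value and attention entropy. The limits depend on the upper edge of the initial distribution. For uniform or truncated Gaussian initialization, the sink weight vanishes until the output reaches $\sqrt{(\log p)/3}$, then grows linearly and reaches one at $\sqrt{3\log p}$. For Gaussian initial scores, it is $\min\{1,\|\text{output}\|/\sqrt{2\log p}\}$. We prove this second law for a class of smooth losses whose gradients need not keep a fixed direction. In particular, regression on a fixed target can store almost all of the output in one token whose attention weight tends to zero.

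## 1 Introduction

Trained transformers often place much of their attention on one token (Xiao et al., 2024), and such sinks tend to come with unusually large activations (Sun et al., 2024). Varre et al. (2026) traced both effects to optimization in a minimal model: a trainable value matrix multiplied by the softmax of a trainable score vector. With the logistic loss, attention becomes one-hot. With the square loss, it polarizes only partly.

These results keep the number of tokens $p$ fixed. They leave open how much partial polarization there is, and their bound guarantees a sink only at a margin polynomial in $p$. Since contexts are long and outputs are of moderate size, we ask: *how large must the output of a head be before one of its $p$ tokens becomes a sink, and what happens on the way?*

We obtain three results as $p\to\infty$.

- If the initial density is positive at the top of its support, training has three phases. Attention first loses one fifth of its entropy without forming a sink. One token then absorbs the attention while its value stays at $\sqrt{3\log p}$. Finally that value resumes growing (Theorem 3.2).
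- If the density vanishes at the top like a power, or is Gaussian, the first phase disappears. One token carries all but a bounded part of the output (Theorem 3.3).
- For Gaussian scores we remove the assumption that the gradient keeps a fixed direction, which Varre et al. name as a key limitation of their analysis. The weight and value of the leading token obey one relation throughout training, and this relation does not involve the loss (Theorem 3.5).

### 1.1 Related Work

**Polarization of softmax.** We take the model, the two loss settings and the order-preservation property from Varre et al. (2026). For a unit target, their Theorem 3.3 gives $s_j/s_0\le(1+\frac{\delta}{p}\int\gamma\,dt)^{-1}$ in the notation of Section 2, where $\delta$ is the smallest initial gap between values. This certifies $s_0\ge1/2$ only after the margin has grown by at least $(p-2)/\delta$. We find the true scale and its constants. Xu et al. (2026) consider the same coupled equations as a model of expert routing.

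**Joint dynamics of scores and values.** For unnormalized exponential attention, Tian et al. (2024) showed that a score minus half its squared value is conserved. Under a stationary backpropagated gradient, they deduced an error-function identity and a winner-take-all effect. Step 1 of Appendix D is a perturbed form of their computation. Most of our work concerns the feedback from normalization, which for uniform initialization changes even the leading constants.

Zucchet et al. (2025) and Vashisht and Ramaswamy (2026) study tasks that designate the relevant tokens, so that symmetry reduces training to two scalars. Here the task designates no token, and the winner's many close competitors matter.

**Long contexts.** Chen et al. (2025), Bruno et al. (2026) and Gao et al. (2026) study concentration of attention in the forward pass as the number of tokens grows. Our transitions occur during training.

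**Condensation.** Sensitivity to the edge of a distribution is familiar from selection–mutation models (Kingman, 1978; Betz et al., 2017) and from coarsening (Niethammer and Pego, 1999). These works suggest the distinction we draw, but we use none of their theorems.

## 2 Problem Setup

**Notations.** Tokens are indexed by $0,\dots,p-1$, and $n=\log p$. We write $Z=\sum_je^{a_j}$ and $s_j=\sigma(a)_j=e^{a_j}/Z$. Shannon entropy is denoted by $H$. The positive constants $c,C$ do not depend on $p$ and may change from line to line.

**The value–softmax model.** The parameters are scores $a\in\mathbb R^p$ and a matrix $V\in\mathbb R^{d\times p}$ with columns $v_j$. The output is $\beta=V\sigma(a)$ and the objective is $\ell(\beta)$. With $r=-\nabla\ell(\beta)$, gradient flow reads
$$\dot v_j=s_jr,\qquad \dot a_j=s_j\langle v_j-\beta,r\rangle.\tag{1}$$

**Aligned losses.** Fix $\beta_*\ne0$, and put $\mathbf e=\beta_*/\|\beta_*\|$, $u_j=\langle v_j,\mathbf e\rangle$ and $m=\langle\beta,\mathbf e\rangle$. We call $m$ the *output size*. Let $X_0>\dots>X_{p-1}$ be an ordered i.i.d. sample from a fixed density $\rho$. We use the two settings of Varre et al.

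- **(Log)** $\ell(\beta)=\log(1+e^{-\langle\beta_*,\beta\rangle})$, with $a(0)=0$ and $u_j(0)=X_j$.
- **(Sq)** $\ell(\beta)=\frac12\|\beta-\beta_*\|^2$, with $V(0)=0$ and $a_j(0)=X_j$.

**The training curve.** In both settings $r=\gamma\mathbf e$. In (Log), $\gamma=\|\beta_*\|/(1+e^{\|\beta_*\|m})$. In (Sq), the columns remain multiples of $\mathbf e$ and $\gamma=\|\beta_*\|-m$. Hence
$$\dot u_j=\gamma s_j,\qquad \dot a_j=\gamma s_j(u_j-m),\qquad \dot m=\gamma\sum_js_j^2\big(1+(u_j-m)^2\big)\ge\gamma/p.\tag{2}$$

The factor $\gamma$ only sets the speed. We call the solution with $\gamma\equiv1$ the *training curve*. Along it, $m$ increases to infinity. The logistic flow traverses the whole curve, and the regression flow converges to the point where $m=\|\beta_*\|$.

## 3 Sink formation in long contexts

### 3.1 Logistic and square loss

**Intuition from a race.** Put $w_j=e^{-a_j}$ and use the time $d\theta=\gamma\,dt/Z$. Writing primes for $\theta$-derivatives, (2) becomes
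$$u_j'=1/w_j,\qquad w_j'=m-u_j.\tag{3}$$

If the common term $m$ were absent, $a_j-u_j^2/2$ would be constant and each $w_j$ would reach zero at a finite time $T_j$. The leader would gain a visible share of attention when $a_0\approx\log p$, so when $u_0\approx\sqrt{2\log p}$.

At that moment a close competitor contributes about $1/(T_j-T_0)$ to $Zm$. If $\rho$ has upper endpoint $X_{\max}$, these contributions add up like $p\int_0^1\rho(X_{\max}-x)\,dx/x$. We should therefore expect different behavior according to whether this integral converges.

**Assumption 3.1.** The density $\rho$ is of one of two types.

- **Hard edge.** It is continuous and strictly positive on a compact interval, and zero elsewhere.
- **Soft edge.** It is the $N(0,\varsigma^2)$ density, or it is bounded and compactly supported with $\rho(X_{\max}-x)\asymp x^\kappa$ as $x\downarrow0$, for some $\kappa>0$.

In the next two theorems we evaluate the training curve at $m=m_p$, where
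$$m_p\to\infty,\qquad m_p/\sqrt{\log p}\to\lambda\in[0,\infty).$$
For (Sq) with $\|\beta_*\|=m_p$, this is the fully trained model. All limits are in probability as $p\to\infty$.

**Theorem 3.2.** *Consider (Log) or (Sq) with a hard edge.*

*(a) **Three phases.** The following limits hold.*

| Output size | $s_0$ | $u_0/\sqrt{\log p}$ | $H(s)/\log p$ |
|---|---|---|---|
| $\lambda\le1/\sqrt3$ | $0$ | $3\lambda$ | $1-\frac35\lambda^2$ |
| $1/\sqrt3\le\lambda\le\sqrt3$ | $\frac12(\sqrt3\lambda-1)$ | $\sqrt3$ | $\frac25(3-\sqrt3\lambda)$ |
| $\lambda\ge\sqrt3$ | $1$ | $\lambda$ | $0$ |

*(b) **Growth before the sink.** If $\lambda<1/\sqrt3$, then $u_0/m\to3$ and $\log(ps_0)/m^2\to3$.*

The limits depend on neither the shape nor the width of $\rho$.

The proof, in Appendix B, shows that at each moment the motion is driven by a thin layer of tokens just behind the leader. Tokens continually drop out of this layer. Summing over it gives $dm/du_0\approx k$, for a quantity $k$ that satisfies
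$$(u_0-m)\frac{d\log k}{du_0}=1-3k+o(1).$$
The stable point $k=1/3$ produces the constants in the table. The sink begins to form when the layer runs out of tokens.

**Theorem 3.3.** *Consider (Log) or (Sq) with a soft edge. Let $\Lambda=\sqrt{2+2\varsigma^2}$ for (Log) with Gaussian $\rho$, and $\Lambda=\sqrt2$ otherwise.*

*(a) **Two phases.***
$$s_0\to\min\{1,\lambda/\Lambda\},\qquad \frac{u_0}{\sqrt{\log p}}\to\max\{\lambda,\Lambda\},\qquad \frac{H(s)}{\log p}\to(1-\lambda/\Lambda)_+.$$

*(b) **Bounded remainder.** The difference $m-s_0u_0$ is bounded in probability.*

The proof, in Appendix C, shows that the interaction through $m$ can only widen the gaps between the times $T_j$. The initial gaps therefore bound the total contribution of the other tokens.

### 3.2 Extension to non-aligned losses

For a general loss, the direction of $r$ changes during training and the reduction (2) fails.

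**Assumption 3.4.** Fix $B>0$ and put $K=(\log p)^B$. The loss $\ell:\mathbb R^d\to[0,\infty)$ has a $K$-Lipschitz gradient and satisfies
$$\ell\le K\|\nabla\ell\|^2,\qquad 1/K\le\|\nabla\ell(0)\|\le K.$$

The dimension and the loss may depend on $p$, and convexity is not required. For suitable $B$, the assumption covers $\frac12\|\beta_*-W\beta\|^2$ whenever $W$ is invertible and both $\|\beta_*\|$ and the singular values of $W$ lie between fixed powers of $\log p$.

**Theorem 3.5.** *Let $V(0)=0$ and $a_j(0)=X_j$, with $\rho=N(0,\varsigma^2)$. With probability tending to one, the following holds uniformly over all losses satisfying Assumption 3.4. The flow (1) converges, and its limiting output $\beta_\infty$ minimizes $\ell$. Moreover:*

*(a) **One token carries the output.** For all $t\ge0$,*
$$\sum_{j\ge1}s_j\|v_j\|\le e^{-\varsigma\sqrt{\log p}}.$$

*(b) **Weight determines value.** With $q=s_0/(1-s_0)$, uniformly in $t\ge0$,*
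$$\tfrac12\|v_0\|^2=\log\frac{q}{q(0)}+q+o(1).$$

*(c) **Final state.** At $t=\infty$,*
$$s_0=(1+o(1))\min\Big\{1,\frac{\|\beta_\infty\|}{\sqrt{2\log p}}\Big\},\qquad \|v_0\|=(1+o(1))\max\big\{\|\beta_\infty\|,\sqrt{2\log p}\big\}.$$

The proof is in Appendix D. The race is decided while the output is still so small that the gradient is nearly constant. The winner then finishes the optimization before the other tokens can move appreciably.

**Limitations.** The model has one query and free scores. The limits are taken on the scale $\log p$, so convergence may be slow, and we make no numerical claims for practical context lengths. Theorem 3.2 is proved only for aligned losses. Our head must also produce a nonzero output, so the results do not describe dormant heads, whose sink values are small (Guo et al., 2024).

## 4 Implications for attention sinks and token influence

### 4.1 Large values come before sinks

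For both edge types, the leading value reaches order $\sqrt{\log p}$ while its attention weight is still negligible. To leading order, that value stays constant while the weight rises from zero to one.

The theorems also locate this event on the loss curve. Take (Log) with $\|\beta_*\|=1$ and uniform initial values. The sink starts to form at loss $\exp(-(1+o(1))\sqrt{(\log p)/3})$ and is complete at loss $\exp(-(1+o(1))\sqrt{3\log p})$.

### 4.2 Attention weights can hide token influence

Fix a regression target and use Gaussian scores. By Theorem 3.5, the leading token has weight tending to zero, yet setting its value to zero removes almost all of the output. A head can therefore depend on one token without displaying a sink.

A hard edge behaves differently. For $\lambda<1/\sqrt3$, Theorem 3.2 gives $s_0=p^{3\lambda^2-1+o(1)}$, so $\max_js_j|u_j|\to0$. Truncating the Gaussian at any fixed level thus changes how the output is stored in sufficiently long contexts.

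Varre et al. also observe in experiments that ill-conditioned regression gives sparser attention. In the regime of Theorem 3.5, conditioning affects the final sink weight, to leading order, only through $\|W^{-1}\beta_*\|$. Slow convergence has no separate effect at this order.

## 5 Conclusion

In the value–softmax model, a sink among $p$ tokens forms at output size of order $\sqrt{\log p}$. On this scale its weight is an explicit piecewise linear function of the output size. The edge of the initial distribution decides whether a phase of collective polarization comes first, or whether one token carries the output almost from the start.

## A Properties of the Training Curve

Write $Z_-=\sum_{j\ge1}e^{a_j}$. For $j\ge1$ let $\pi_j=e^{a_j}/Z_-$, and put $\bar u=\sum_{j\ge1}\pi_ju_j$. By (3), $\sum_ja_j$ is constant and
$$Z'=\sum_j\frac{u_j-m}{w_j^2},\qquad m'=\frac1Z\sum_j\frac{1+(u_j-m)^2}{w_j^2},\tag{4}$$
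$$m=s_0u_0+(1-s_0)\bar u,\qquad \frac{da_0}{du_0}=u_0-m=(1-s_0)(u_0-\bar u).\tag{5}$$

Adding a constant to all scores only rescales $\theta$. Adding a constant to all $u_j$ shifts $m$ by the same amount, and a bounded shift does not affect Theorems 3.2 and 3.3.

**Lemma A.1.** *For $i<j$, the gaps $u_i-u_j$ and $w_j-w_i$ are positive and increasing for $\theta>0$. The quantities $a_0$, $a_0-a_j$ and $s_0$ are nondecreasing, and $a_0\to\infty$ along the curve.*

*Proof.* We have
$$(w_j-w_i)'=u_i-u_j,\qquad (u_i-u_j)'=\frac{w_j-w_i}{w_iw_j}.$$
Both gaps start nonnegative and one starts positive, which gives the first claim. Consequently $a_0'=(u_0-m)/w_0\ge\max\{0,a_j'\}$, which gives the monotonicity.

If $a_0$ were bounded, conservation of $\sum_j a_j$ would bound all scores. Then $da_0/du_0=\sum_js_j(u_0-u_j)$ would eventually be bounded away from zero. Since $u_0\ge m\to\infty$, this is a contradiction. ∎

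The next lemma describes the formation of the sink once the other tokens have settled. It is deterministic, with limits as $p\to\infty$.

**Lemma A.2.** *Let $0\le\mu<\Lambda$ and $\min_ju_j(0)\ge-C\sqrt n$. Suppose that at some time $\theta_1$,*
$$a_0=(1+o(1))n,\qquad s_0=o(1),\qquad u_0=(\Lambda+o(1))\sqrt n.$$
*Suppose also that, uniformly over times $\theta\ge\theta_1$ with $u_0\le2\Lambda\sqrt n$,*
$$\log Z_-\le(1+o(1))n,\qquad \bar u=(\mu+o(1))\sqrt n,\qquad H(\pi)=(h+o(1))n.$$
*Then at any times $\theta\ge\theta_1$ with $m/\sqrt n\to\lambda$,*
$$s_0\to\bar s:=\min\Big\{1,\frac{\lambda-\mu}{\Lambda-\mu}\Big\},\qquad \frac{u_0}{\sqrt n}\to\max\{\lambda,\Lambda\},\qquad \frac{H(s)}n\to h(1-\bar s).$$

*Proof.* Fix $\varepsilon>0$. Follow the curve from $\theta_1$ while $s_0\le1-\varepsilon$ and $u_0\le2\Lambda\sqrt n$. On this stretch $a_0\le\log Z_-+\log(1/\varepsilon)$, so $a_0$ gains $o(n)$. By (5),
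$$da_0/du_0\ge\varepsilon(\Lambda-\mu)\sqrt n/2,$$
so $u_0$ gains $o(\sqrt n)$. The stretch therefore ends with $s_0=1-\varepsilon$, and throughout it
$$m/\sqrt n=\mu+s_0(\Lambda-\mu)+o(1).$$

This proves the first two limits for $\lambda<\Lambda$. For $\lambda\ge\Lambda$, monotonicity gives $s_0\to1$. The inequalities $u_0\ge m\ge s_0u_0-(1-s_0)C\sqrt n$ then give $u_0/\sqrt n\to\lambda$.

The entropy limit follows from $H(s)=(1-s_0)H(\pi)+O(1)$ and $H(\pi)\le n$. ∎

## B Hard Edge: Proof of Theorem 3.2

Shift the parameters so that $a_0(0)=u_0(0)=0$. Give token $j$ the label $x_j=X_0-X_j$ in (Log), and $x_j=e^{X_0-X_j}-1$ in (Sq). All labels lie in $[0,A]$, where $A\ge1$ depends only on $\rho$. Put
$$L=a_0,\qquad w=w_0=e^{-L},\qquad U=u_0,\qquad y=U-m,\qquad z=Z/p,\qquad E_j=U-u_j.$$
Then $dU=d\theta/w$ and $dL=y\,dU$. We use $L$ as time up to $L_1=n-\sqrt n$.

### B.1 The sample

Let $F(x)=p^{-1}\#\{j:x_j\le x\}$ and $g=\rho(X_{\max})>0$. Given $X_0$, the other labels form an i.i.d. sample with bounded density. This density tends to $g$ as $x\to0$ and $X_0\to X_{\max}$.

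Apply Chernoff bounds with relative error $n^{-1/2}$ on a geometric grid of ratio $1+n^{-1/2}$. With probability tending to one, for $n^2/p\le x\le A$,
$$cx\le F(x)\le Cx,\qquad F(x)=(g+o(1))x\ \text{ uniformly as }x\to0,\ p\to\infty.\tag{6}$$
Integration by parts then gives, for $n^2/p\le\xi\le c$,
$$\frac1p\sum_j\frac1{\xi+x_j}\asymp\log\frac1\xi,\qquad \frac1p\sum_{x_j>\xi}\frac1{x_j}\ge c\log\frac1\xi,\qquad \frac1p\sum_{x_j>\xi}\frac1{x_j^2}\le\frac C\xi.\tag{7}$$

Let $x_*=e^{2\sqrt n}/p$. With probability tending to one we also have
$$\frac1p\sum_{0<x_j\le x_*}\frac1{x_j}\le n^{2/3}.\tag{8}$$
Indeed, $x_1<1/(pn)$ has probability $o(1)$, and the labels in $[1/(pn),x_*]$ contribute $O(\sqrt n)$ in conditional expectation. The rest of the proof is deterministic given (6)–(8).

### B.2 Comparison with the leader

Let $D_j$ solve $D_j''=D_j/(ww_j)$. Its initial data $(D_j,D_j')$ are $(0,1)$ in (Log) and $(1,0)$ in (Sq). The gap equations of Lemma A.1 give
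$$w_j=w+x_jD_j,\qquad E_j=x_jD_j'.$$
Each $D_j$ is increasing in time.

For $i<j$, the Wronskian $D_i'D_j-D_iD_j'$ starts at zero and has derivative $D_iD_j(1/w_i-1/w_j)/w\ge0$. Also $D_i/D_j\to1$ as $\theta\downarrow0$. Writing $D=D_0$, we obtain
$$D\ge D_1\ge\dots\ge D_{p-1},\qquad D_j'\le D'.$$
With $P=wD'$ we have
$$\frac{dD}{dU}=P,\qquad \frac{dP}{dU}=D-yP,\qquad\text{and hence}\qquad D+P\le e^U.\tag{9}$$

We need three preliminary bounds.

**(i)** Since $m$ increases, $dy/dU\le1$. As $y(0)\le A$, this gives $y^2\le A^2+2L$.

**(ii)** For $L\ge1$ we have $D_j\ge c$, and so $w_j\ge cx_j$. In (Sq), $D_j\ge1$. In (Log), $D_j\ge\theta$, and $\theta\ge c$ at $L=1$ by (i) and $w'=-y$.

**(iii)** For each fixed $L_0$, the quantities $U,D,P$ are bounded independently of $p$ while $L\le L_0$.

To prove (iii), first note that $E_j\ge x_j/(1+A)$ once $U\ge1$. In (Log), $E_j\ge x_j$ always. In (Sq), $dE_j/dU=1-w/w_j\ge x_j/(1+x_j)$ by Lemma A.1.

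By (6), at least half of the tokens have $x_j\ge c$. Their average score is at least $-2(A+L_0)$, because $\sum_j a_j\ge-pA$ and every $a_j\le L_0$. By Jensen's inequality and $Z\le pe^{L_0}$, their total attention is at least some $c(L_0)>0$. Thus $y=\sum_js_jE_j$ is bounded below once $U\ge1$. Now $dL=y\,dU$ bounds $U$, and (9) bounds $D$ and $P$.

### B.3 Orders of magnitude

**Lemma B.1.** *Put $\phi=P/D$. There is a constant $L_0\ge2$ such that, for large $p$ and $L_0\le L\le L_1$,*
$$y\asymp\sqrt L,\qquad U\le C\sqrt L,\qquad \phi\le C/\sqrt L,\qquad D\le L^C.$$

*Proof.* We argue as long as $w/D\ge n^2/p$. By (iii), this holds at any fixed $L_0$ for large $p$.

*A score gap forces a value gap.* For $j\ge1$ let $b_j=L-a_j$. From (3),
$$E_j'=\frac{e^{b_j}-1}{w_j},\qquad b_j'=\Big(y+\frac{E_j}{e^{b_j}-1}\Big)E_j'.$$
Fix the current value of $L$ and put $Y=1+\sqrt{A^2+2L}$. At any earlier time with $b_j>YE_j$, the bracket is at most $Y$, by (i). So $b_j-YE_j$ cannot increase while it is positive. Since $b_j(0)\le A$,
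$$E_j\ge(b_j-A)/Y.\tag{10}$$

*Tokens far behind keep a constant share of attention.* Put $\xi=e^{-L/2}$. Let $i$ be the first index with $x_i>\xi$, and put $\epsilon=w/D_i$. For $L_0$ large, (ii) gives $n^2/p\le\epsilon\le\xi$.

At least half of the tokens have $w_j\ge w_i$. Every token has $\log w_j\ge-L$, and $\sum_j\log w_j\le pA$. Hence $\log w_i\le2A+L$. Since $D_i\le w_i/\xi$, we get $\log(1/\epsilon)\le3L$.

The ordering of the $D_j$ gives $D_i/w_j\ge1/(\epsilon+x_j)$ for $j\ge i$, and the reverse inequality for $j<i$. By (7),
$$\sum_{j\ge i}s_j\ \ge\ \frac{\sum_{j\ge i}(\epsilon+x_j)^{-1}}{\sum_j(\epsilon+x_j)^{-1}}\ \ge\ c\,\frac{\log(1/\xi)}{\log(1/\epsilon)}\ \ge\ c.$$
These tokens have $b_j\ge L/2-C$ by (ii). So (10) gives $y=\sum_js_jE_j\ge c\sqrt L$.

*Conclusion.* Integrating $dU/dL=1/y$ gives $U\le C\sqrt L$. By (9),
$$\frac{d\phi}{dL}=\frac{1-\phi^2}y-\phi\le\frac C{\sqrt L}-\phi,$$
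so $\phi\le C/\sqrt L$. Then $d\log D/dL=\phi/y\le C/L$, so $D\le L^C$. The initial values at $L_0$ are controlled by (ii) and (iii).

It follows that
$$w/D\ge e^{\sqrt n}n^{-C}/p\gg n^2/p.\tag{11}$$
The working condition therefore cannot fail before $L_1$. ∎

Since $w+cx_j\le w_j\le w+x_jD$, (7) also gives
$$cL/D\le z\le CL.\tag{12}$$

### B.4 The layer behind the leader

In B.4 and B.5, $o(1)$ denotes a quantity whose absolute value is below any given $\varepsilon$ whenever $L_\varepsilon\le L\le L_1$ and $p\ge p_\varepsilon$. Here $L_\varepsilon$ does not depend on $p$.

Put $\omega=L^{2/3}$. Call token $j$ *active* at time $L$ if $x_j\le e^{\omega-L}$.

**Lemma B.2.** *Uniformly over active tokens,*
$$D_j=(1+o(1))D,\qquad u_j-m=(1+o(1))y,\qquad a_j=(1+o(1))L.$$
*Moreover,*
$$\frac1p\sum_{\rm active}w_j^{-2}=(1+o(1))\frac g{wD},\qquad \frac1p\sum_{\rm inactive}w_j^{-2}\le\frac{Ce^{-\omega}}w.$$

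*Proof.* Fix $L$ and an active token $j$. At all times up to $L-2\omega$, (9) and Lemma B.1 give
$$x_jD/w\le\eta,\qquad x_jP/w\le\eta,\qquad\text{where }\eta=e^{-\omega+C\sqrt L}.$$
On that interval, therefore, $E_j\le\eta$ and $w/w_j\ge1-\eta$.

The nonnegative functions $\delta=D-D_j$ and $\Pi=w\delta'$ start at zero and satisfy
$$\frac{d\delta}{dU}=\Pi,\qquad \frac{d\Pi}{dU}=-y\Pi+D-\frac w{w_j}D_j\le\delta+\eta e^U.$$
Grönwall's inequality gives $\delta\le\eta Ue^U=o(1)$ at time $L-2\omega$.

Between $L-2\omega$ and $L$, Lemma B.1 shows that $U$ gains $O(\omega/\sqrt L)=o(y)$ and that $\log D$ gains $O(\omega/L)=o(1)$. Meanwhile $u_j$ and $D_j$ increase and stay below $U$ and $D$. This proves the first two claims. The third follows from $w\le w_j\le w(1+e^\omega D)$.

For the active sum, put $\epsilon=w/D$ and $\xi=e^\omega w$. Then $\xi\to0$ and $\xi/\epsilon\to\infty$, while $\epsilon p/n^2\to\infty$ by (11). On $[0,\xi]$, (6) gives $F(x)=(g+o(1))x+O(n^2/p)$. Therefore
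$$\int_{[0,\xi]}\frac{dF(x)}{(\epsilon+x)^2}=\frac{F(\xi)}{(\epsilon+\xi)^2}+2\int_0^\xi\frac{F(x)\,dx}{(\epsilon+x)^3}=(1+o(1))\frac g\epsilon.$$
Dividing by $D^2$ gives the active sum. The inactive bound follows from (ii) and (7). ∎

### B.5 The first phase

The inactive sum is smaller than the active sum by more than any power of $L$. Also $|u_j-m|\le U+A\le C\sqrt L$ for every token. So only active tokens contribute to (4) at leading order.

Define $k=gy^2/(zD)$, which is bounded by (12) and Lemma B.1. Then (4) and Lemma B.2 give
$$\frac{dm}{dU}=(1+o(1))k,\qquad y\,\frac{d\log z}{dU}=(1+o(1))k.\tag{13}$$
In particular $dy/dU=1-k+o(1)$ is bounded.

The bounded quantity $\psi=y\phi=y\,d\log D/dU$ satisfies
$$\frac{d\psi}{dL}=1-\psi-\phi^2+\frac\phi y\frac{dy}{dU}=1-\psi+O(1/L).$$
Hence $\psi=1+o(1)$. Differentiating the definition of $k$ now gives
$$y^2\frac{d\log k}{dL}=2(1-k)-k-\psi+o(1)=1-3k+o(1).\tag{14}$$

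Fix a small $\varepsilon>0$ and a time $L_\varepsilon$ after which the error in (14) is below $\varepsilon$. At that time $k$ is bounded above and below independently of $p$, by (12) and Lemma B.1. Whenever $|1-3k|\ge2\varepsilon$, $\log k$ moves toward $\log(1/3)$ at speed at least $c\varepsilon/L$. Since $\int dL/L$ diverges, $k=1/3+o(1)$.

It follows that $d(y^2)/dL=2\,dy/dU=4/3+o(1)$. Integrating this, and then $dU/dL=1/y$, gives
$$y=(1+o(1))\sqrt{4L/3},\qquad U=(1+o(1))\sqrt{3L},\qquad m=(1+o(1))\sqrt{L/3}.\tag{15}$$

For the entropy, put $\bar a=\sum_js_ja_j$. Every score satisfies $|a_j|\le CL$, because $w\le w_j\le1+AD$. Lemma B.2 therefore gives
$$(Z\bar a)'=\sum_j\frac{(1+a_j)(u_j-m)}{w_j^2}=(1+o(1))LZ'.$$
By (13) and (15), $d\log Z/dL=(1/4+o(1))/L$. The bounded ratio $\zeta=\bar a/L$ thus satisfies
$$L\,\frac{d\zeta}{dL}=\frac{1-5\zeta}4+o(1),$$
so $\zeta=1/5+o(1)$. Since $\log z=O(\log L)$ by (12), we conclude that
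$$H(s)=\log Z-\bar a=n-\big(\tfrac15+o(1)\big)L,\qquad \log(ps_0)=L+O(\log L).\tag{16}$$

### B.6 Formation of the sink

Let $\theta_1$ be the time at which $L=L_1$, and put $D_*=D(\theta_1)$. By (15) and (16), at this time
$$s_0=o(1),\qquad \frac U{\sqrt n}\to\sqrt3,\qquad \frac{\bar u}{\sqrt n}\to\frac1{\sqrt3},\qquad \frac{H(\pi)}n\to\frac45.$$
By (12), $cpn/D_*\le Z_-(\theta_1)\le Cpn$. Now consider later times with $U\le2\sqrt{3n}$.

*Tokens with $0<x_j\le x_*$.* These are active at $L_1$, so $D_j\ge D_*/2$ from then on. By (8), their total contribution to $Z_-$ is at most $2pn^{2/3}/D_*=o(Z_-(\theta_1))$.

*Tokens with $x_j>x_*$.* Since $d\theta=w\,dU$ and $w$ decreases, the elapsed time is at most $C\sqrt n\,e^{\sqrt n}/p$. By (ii), $|a_j'|+|u_j'|\le C\sqrt n/x_*$. So $a_j$ and $u_j$ change by at most $Cne^{-\sqrt n}=o(1)$.

Thus $Z_-$ changes by a factor $1+o(1)$, and $\pi$ changes by $o(1)$ in total variation. All values are $O(\sqrt n)$, so $\bar u$ changes by $o(\sqrt n)$. The standard bound $|H(\pi)-H(\tilde\pi)|\le n\|\pi-\tilde\pi\|_{\rm TV}+\log2$ shows that $H(\pi)$ changes by $o(n)$. Lemma A.2 therefore applies with
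$$(\mu,\Lambda,h)=(1/\sqrt3,\ \sqrt3,\ 4/5).$$

Finally, consider the point $m=m_p$. By passing to subsequences, we may assume that it always lies before $\theta_1$ or always lies after it. In the first case, $m_p\to\infty$ and (iii) force $L\to\infty$. Then (15) and (16) give the first row of the table and part (b). In the second case $\lambda\ge1/\sqrt3$, and Lemma A.2 gives the other two rows. ∎

## C Soft Edge: Proof of Theorem 3.3

Subtract the sample mean from the $X_j$, so that $\sum_ja_j=0$ and $m(0)=0$. Then $m\ge0$ along the curve.

**A monotone gap.** Let $M(u)=e^{u^2/2}\int_u^\infty e^{-x^2/2}dx$ be the Mills ratio. It is positive and satisfies
$$M'(u)=uM(u)-1\le-c/(1+u^2).$$
Put $T_j=w_jM(u_j)$. By (3),
$$T_j'=-1+mM(u_j).$$
Since $m\ge0$ and $u_j\le u_0$, the difference $T_j-T_0$ is nondecreasing. Hence, for $j\ge1$,
$$T_j\ge G_j:=T_j(0)-T_0(0)>0.$$

If $u_j\ge0$, then $e^{a_j}(1+u_j)=(1+u_j)M(u_j)/T_j\le3/G_j$. If $u_j<0$, then both $a_j$ and $|u_j|$ have been decreasing since time zero. So at all times
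$$\sum_{j\ge1}e^{a_j}(1+|u_j|)\le3pJ,\qquad J:=\frac1p\sum_{j\ge1}\Big(\frac1{G_j}+e^{a_j(0)}(1+|u_j(0)|)\Big).\tag{17}$$

**The quantity $J$ is bounded in probability.** The law of large numbers handles the second summand. For the first, on the event that the sample mean is bounded, both settings give
$$\frac1{G_j}\le Ce^{|X_j|}\Big(1+\frac1{X_0-X_j}\Big).$$

Condition on $X_0$. With probability tending to one, the other points have conditional density at most $2\rho$, and none lies within $p^{-2}$ of $X_0$. Away from that interval, the conditional mean of the bound above is at most
$$C+C\int_{p^{-2}}^1e^{|X_0-x|}\rho(X_0-x)\,\frac{dx}x.$$

For Gaussian $\rho$ we have $X_0=(\varsigma+o(1))\sqrt{2n}$ in probability, so the integral is $p^{-1+o(1)}$. For compactly supported $\rho$,
$$\rho(X_0-x)\le C\big(x^\kappa+(X_{\max}-X_0)^\kappa\big),$$
and $X_{\max}-X_0\le p^{-1/(2+2\kappa)}$ with probability tending to one. The integral is again bounded. Markov's inequality proves the claim.

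We may therefore argue deterministically, assuming
$$J\le C,\qquad \max_j\big(|a_j(0)|+|u_j(0)|\big)\le C\sqrt n,\qquad u_0(0)^2=(\Lambda^2-2+o(1))n.$$

**The other tokens.** Consider any initial part of the curve on which $u_0=O(\sqrt n)$. Since $da_j/du_j=u_j-m\le u_j$,
$$a_j\le a_j(0)+\tfrac12(u_j)_+^2.$$
In particular $a_0=O(n)$. The AM–GM inequality gives $Z_-\ge(p-1)e^{-a_0/(p-1)}\ge p/2$. Together with (17), this yields
$$Z_-\asymp p,\qquad \sum_j\pi_j|u_j|=O(1),\qquad \sum_j\pi_ja_j\le C\sqrt n+\frac{u_0}2\sum_j\pi_j|u_j|\le C\sqrt n.\tag{18}$$
Hence $\bar u=O(1)$ and $H(\pi)=(1+o(1))n$.

**The leader.** As long as $a_0\le n-\sqrt n$ and $u_0\le2\Lambda\sqrt n$, (18) gives $s_0\le Ce^{-\sqrt n}$. Integrating (5),
$$u_0^2=u_0(0)^2+2a_0+o(n).$$
So $a_0$ reaches $n-\sqrt n$ at a time $\theta_1$ when $u_0=(\Lambda+o(1))\sqrt n$.

At that time $m=O(1)$, so the point $m=m_p$ comes later. Lemma A.2 with $\mu=0$ and $h=1$ proves (a). In particular $u_0=O(\sqrt n)$ at $m=m_p$, so (18) gives $m-s_0u_0=(1-s_0)\bar u=O(1)$. This proves (b). ∎

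## D Non-aligned Losses: Proof of Theorem 3.5

With probability tending to one,
$$X_0=(\varsigma+o(1))\sqrt{2n},\qquad X_0-X_1\ge1/n,\qquad Z_-(0)\asymp p,\qquad \sum_je^{2X_j}\le Cp.$$
For the gap, note that given $X_1$, the maximum is a Gaussian conditioned to exceed $X_1$, and its hazard rate there is $O(\sqrt n)$. We work on this event, which does not depend on the loss.

The flow exists for all time, because the objective is nonnegative and has a locally Lipschitz gradient. It satisfies
$$\dot\ell\le-\|s\|^2\|r\|^2.\tag{19}$$
Put $\eta=K^{-2}n^{-4}$, $\mathbf e=r(0)/\|r(0)\|$, $u_j=\langle v_j,\mathbf e\rangle$ and $\bar v=\sum_{j\ge1}\pi_jv_j$.

**Step 1: the race.** Let $t_1$ be the first time at which $\|\beta\|=\eta$. Until then $\|r-r(0)\|\le n^{-4}\|r(0)\|$. So $t_1<\infty$, by (19) and $\ell\ge0$. On $[0,t_1]$ we can write
$$r=\gamma(\mathbf e+\xi),\qquad \gamma>0,\quad \xi\perp\mathbf e,\quad \|\xi\|\le2n^{-4}.$$
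Each $u_j$ increases, and $\|v_j-u_j\mathbf e\|\le2n^{-4}u_j$.

As long as all $u_j\le n$, (1) gives $da_j/du_j=u_j+O(n^{-4})$. Hence
$$a_j=X_j+u_j^2/2+O(n^{-3}).\tag{20}$$
With $d\theta=\gamma\,dt/Z$ we have $du_j=e^{a_j}d\theta$. Putting $I(u)=\int_0^ue^{-x^2/2}dx$, we obtain
$$\theta=(1+O(n^{-3}))\,e^{-X_j}I(u_j)\qquad\text{for every }j.$$
Comparing a token $j\ge1$ with token $0$ gives
$$I(u_j)\le(1+O(n^{-3}))\,e^{X_j-X_0}I(\infty)\le\Big(1-\frac1{2n}\Big)I(\infty).$$

For $u\ge0$ we have $I(\infty)-I(u)\le I(\infty)e^{-u^2/2}$ and $u\le e^{u^2/2}I(u)$. Therefore
$$e^{u_j^2/2}\le2n,\qquad u_j\le Cne^{X_j-X_0}.$$
It follows that $\sum_{j\ge1}e^{a_j}u_j\le Cn^2e^{-X_0}p$. Using (20) and $e^x-1\le xe^x$, we get
$$Z_-=(1+o(1))Z_-(0),\qquad \sum_j\pi_j\|v_j\|\le Cn^2e^{-X_0},\qquad \max_j\pi_j\le p^{-1+o(1)}.\tag{21}$$

All $u_j$ are nonnegative, so $s_0u_0\le\eta$. If $u_0$ reached $n$, then (20) and (21) would give $s_0\ge1/2$, a contradiction. So these estimates hold on all of $[0,t_1]$.

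On this interval $s_0=o(1)$: use $s_0u_0\le\eta$ when $u_0\ge1$, and (20) otherwise. Since $q=e^{a_0}/Z_-$, (20) and (21) prove (a) and (b) up to time $t_1$.

**Step 2: the output cannot return to zero.** On the ball $\|\beta\|\le\eta$,
$$\ell(\beta)=\ell(0)-\|r(0)\|\big(\langle\beta,\mathbf e\rangle+o(\eta)\big).$$
At $t_1$ all values are nearly parallel to $\mathbf e$, so $\langle\beta,\mathbf e\rangle=(1-o(1))\eta$. The loss is then below its minimum over $\|\beta\|\le\eta/2$. Since the loss is nonincreasing,
$$\|\beta(t)\|>\eta/2\qquad\text{for all }t\ge t_1.\tag{22}$$

**Step 3: the other tokens stay frozen.** Let $\tau=\int_{t_1}^t\|r\|$, and argue as long as $\tau\le p^{1/10}$. All values then have norm at most $2p^{1/10}$. For $j\ge1$,
$$\|\dot v_j\|+|\dot a_j|\le5p^{1/10}\pi_j\|r\|.$$
By (21), until some $\pi_j$ doubles, these parameters move by at most $p^{-4/5+o(1)}\le p^{-3/4}$. So no $\pi_j$ doubles. Each of $\log Z_-$, $\bar v$ and $\sum_j\pi_j\|v_j\|$ therefore changes by $O(p^{-3/4})$. This proves (a) on the present interval.

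For the leader, (1) gives the exact identity
$$\big(1+e^{a_0}/Z_-\big)\dot a_0=\langle v_0-\bar v,\dot v_0\rangle.$$
Replace $Z_-$ and $\bar v$ by their values $Z_*$ and $v_*$ at $t_1$. The resulting error is $O(p^{-3/4+1/10})\|r\|$, whose integral is $o(1)$. Thus
$$a_0+e^{a_0}/Z_*-\tfrac12\|v_0-v_*\|^2$$
is constant up to $o(1)$. In particular $e^{a_0}/Z_*=O(p^{1/5})$, so $e^{a_0}/Z_*=q+o(1)$.

At $t_1$ we have $\|v_0\|\le2n$ and $\|v_*\|\le Cn^2e^{-X_0}$. Evaluating the constant by Step 1 gives
$$\tfrac12\|v_0-v_*\|^2=\log\frac q{q(0)}+q+o(1).\tag{23}$$

**Step 4: convergence.** If $s_0\le1/2$, then (23) and $q(0)\ge1/p$ give $\|v_0\|\le C\sqrt n$. By (22) and (a), $s_0\|v_0\|\ge\eta/3$. So in all cases $s_0\ge\eta/n$.

By (19) and Assumption 3.4, while $\ell>0$,
$$\frac d{dt}\sqrt\ell\le-\frac{\eta^2}{2n^2\sqrt K}\,\|r\|.$$
Since $\ell(0)\le K^3$, we obtain $\tau\le2K^2n^2/\eta^2=n^{O(1)}$. The bound $p^{1/10}$ is never reached, so Step 3 holds for all $t\ge t_1$.

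The parameter path has finite length and hence converges. The loss tends to zero by (19) and Assumption 3.4. Also $\|v_0\|\le2n+\tau=n^{O(1)}$, so $v_*$ can be dropped from (23) at a cost of $o(1)$. This proves (b).

For (c), note that $\log(1/q(0))=(1+o(1))n$ and that $q\ge\eta/n$ at $t=\infty$. Then (a), (b) and (22) give
$$\|v_0\|^2=(2+o(1))(n+q),\qquad s_0\|v_0\|=(1+o(1))\|\beta_\infty\|.$$

If $q\le\sqrt n$, then $\|v_0\|=(1+o(1))\sqrt{2n}$ and $1\ge s_0=(1+o(1))\|\beta_\infty\|/\sqrt{2n}$.

If $q>\sqrt n$, then $s_0=1-o(1)$ and $\|\beta_\infty\|=(1+o(1))\|v_0\|\ge(1-o(1))\sqrt{2n}$. Both cases give (c). ∎
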